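\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Bes}{B^{s}_{\pi,q}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Anisotropic functional deconvolution with long-memory noise:\\
a short proof of the convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the lower and upper bounds of Benhaddou and Liu~(2018) for the
$L^p$-risk, $1\le p<\infty$, in functional deconvolution with a fractional Brownian sheet.
One elementary Fourier inequality controls the noise in both bounds, and the rate is read
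off from the root of a piecewise linear function. The argument is the same in every
dimension, and it covers a sparse zone that was left out before. For some boundary values
of the parameters, the power of the logarithm in the original upper bound is too small and
the statement is false. We prove the original statement wherever it is true, and we find
the exact order of the risk of the estimator in the remaining cases.

\medskip
\noindent{\bf Keywords and phrases:} functional deconvolution, mixed smoothness,
fractional Brownian sheet, interpolation inequality, minimax rate

\noindent{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction.}

Suppose that a periodic function $f\in L^2(U)$, $U=[0,1]^2$, has to be recovered from the
observation
\begin{equation}\label{model}
dY(t,x)=(Kf)(t,x)\,dt\,dx+\varepsilon^{\overline\alpha}\,dB^{\alpha}(t,x).
\end{equation}
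The convolution operator $K$ is known, $\overline\alpha$ is the average of the long-memory
parameters $\alpha_1,\alpha_2\in(0,1]$, and $B^\alpha$ is a fractional Brownian sheet, that
is, a centered Gaussian field with
\begin{equation}\label{cov}
\EE\, B^\alpha(z)B^\alpha(z')=c\prod_i\left(|z_i|^{2-\alpha_i}+|z_i'|^{2-\alpha_i}
-|z_i-z_i'|^{2-\alpha_i}\right).
\end{equation}

Wavelet methods for inverse problems go back to Donoho~(1995). Periodic deconvolution with
Meyer wavelets was developed by Johnstone et al.~(2004), its functional version by Pensky
and Sapatinas~(2009), and long-memory errors were treated by Wang~(1997) and
Wishart~(2013). For white noise, model \eqref{model} was studied by Benhaddou, Pensky and
Picard~(2013) when $p=2$ and by Benhaddou~(2017) for general $p$. Benhaddou and Liu~(2018),
referred to below as BL, allowed long memory in both variables. Their main result
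(Theorems 1 and 2 there) says that hard thresholding is minimax, up to specified
logarithmic factors, over Besov balls of mixed smoothness.

The proof in BL follows the scheme of the two white noise papers. The lower bound combines
fractional integration, Girsanov's formula, the Varshamov--Gilbert lemma, a Fano-type lemma
and a linear program. The upper bound starts from a wavelet-vaguelette expansion of the
noise. It then splits the risk three times and estimates the last piece separately in three
zones. It also invokes the Temlyakov property, which for product bases and $p\neq2$ holds
only up to logarithmic factors (Kerkyacharian, Picard and Temlyakov~(2006)).

Our aim is to replace this scheme by two short lemmas. Lemma~\ref{lem:noise} describes the
noise along a single wavelet, and the lower bound follows from it by changing one sign at a
time. Lemma~\ref{lem:interp} is a deterministic interpolation inequality, which we apply to
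the estimation error on a single event of high probability. Away from the boundaries
between the zones, its proof needs only H\"older's inequality and geometric series. On the
boundaries it gives a logarithmic factor which is sometimes larger than the one stated in
BL. We show that whenever this happens the larger factor is the true one.

The ingredients have a history. The lower bound uses the method of Assouad~(1983). The
reduction of thresholding to a deterministic problem is due to Donoho et al.~(1995). Risk
bounds were derived from interpolation inequalities by Nemirovski~(1985) and, closest to
our approach, by del \'Alamo and Munk~(2019) for isotropic inverse problems. Inequality
\eqref{oru} is a form of Oru's lemma (see Brezis and Mironescu~(2001)), and \eqref{type} is
a standard tool in hyperbolic cross approximation (see D\~ung, Temlyakov and
Ullrich~(2018)). Both are proved below. Our contribution is to combine these ideas for
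mixed smoothness and long memory, and to correct the boundary cases.

Section 2 recalls the estimator. Section 3 states the bounds and compares them with those
of BL, and Section 4 passes to $r$ variables. The proofs are in Section 5.

\section{Estimation Algorithm.}

We write $e(t)$ for the complex exponential of period one, $\tilde h(m)$ for Fourier
coefficients, and $\la m\ra=\max(1,|m|)$. The letter $\pi$ is reserved for a Besov index.
Positive constants $c,C$, and those implied by $\asymp$, do not depend on $\varepsilon$,
$f$, the wavelet indices or the radius $A$ of the Besov ball.

\medskip\noindent
{\bf Assumption A.1.} The operator $K$ is real, $\widetilde{Kf}(m)=\tilde g(m)\tilde f(m)$
for $m=(m_1,m_2)$, and $|\tilde g(m)|\asymp\la m_1\ra^{-\nu}$ for some $\nu>0$.

\medskip
Let $\psi_{jk}$, $j\ge m_0-1$, be the periodized Meyer basis on $[0,1]$, with the scaling
functions placed at level $m_0-1$. For $j=(j_1,j_2)$ and $k=(k_1,k_2)$ put
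$\Psi_{jk}(t,x)=\psi_{j_1k_1}(t)\psi_{j_2k_2}(x)$, $\beta_{jk}=\la f,\Psi_{jk}\ra$ and
$|j|=\sum_ij_i$. Denote
\[
a=(2\nu+\alpha_1,\alpha_2),\qquad \sigma=\varepsilon^{\overline\alpha},\qquad
\sigma_j=\sigma\,2^{(j\cdot a-|j|)/2},\qquad L=|\ln\varepsilon|.
\]
Let $V_{jk}$ be the trigonometric polynomial with Fourier coefficients
$\tilde\Psi_{jk}(m)/\overline{\tilde g(m)}$, so that $K^*V_{jk}=\Psi_{jk}$. The estimator of
BL is
\begin{equation}\label{est}
\widehat f=\sum_{j\le J}\sum_k\tilde\beta_{jk}\,\II\big(|\tilde\beta_{jk}|>\lambda_j\big)\Psi_{jk},
\qquad \tilde\beta_{jk}=\int_UV_{jk}\,dY,\qquad \lambda_j=\gamma\sigma_j\sqrt L .
\end{equation}
Here $j\le J$ is meant coordinatewise, and $J_i$ is the largest integer with
$2^{J_i}\le(A/\sigma)^{2/a_i}$.

Let $P_f$ be the law of $Y$. The next lemma contains all that we use about the model.

\begin{lemma}\label{lem:noise}
Under Assumption A.1,

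(i) $\tilde\beta_{jk}-\beta_{jk}$ is centered Gaussian with variance at most $C\sigma_j^2$;

(ii) the total variation distance between $P_f$ and $P_{f+b\Psi_{jk}}$ is at most
$C|b|/\sigma_j$.
\end{lemma}

\begin{remark}\label{rem:model}\rm
Assumption A.1 is the form in which BL state their hypothesis on the kernel and define
their estimator (their equations (13), (15) and (18)). In their introduction they also
describe $K$ as a convolution in $t$ with a kernel depending on $x$, and $B^\alpha$ as a
Riemann--Liouville integral. These descriptions are not equivalent to A.1 and \eqref{cov}.
Section~\ref{sec:variants} treats them as well.
\end{remark}

\section{Convergence rates and asymptotic optimality.}

\noindent
{\bf Assumption A.2.} For some $1\le\pi,q\le\infty$ and some positive $s_i\ge1/\pi$, the
function $f$ lies in
\[
\Bes(A)=\big\{f\in L^2(U):\ \|(A_j(f))_j\|_{\ell^q}\le A\big\},\qquad
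A_j(f)=2^{j\cdot s+|j|(1/2-1/\pi)}\|(\beta_{jk})_k\|_{\ell^\pi}.
\]
BL also require $s_i\ge1/2$, which we do not need. Fix $1\le p<\infty$, and define the
vector $\ph(w)$ by
\begin{equation}\label{phi}
\ph_i(w)=(p-w)\frac{a_i}2-ws_i+\Big(\frac w\pi-1\Big)_+,\qquad 0\le w\le p.
\end{equation}
The function $\ph_i$ is affine on each side of $\pi$, its slopes are at most $-a_i/2$, and
$\ph_i(0)>0>\ph_i(p)$. Hence it has a unique root $u_i\in(0,p)$. Let $u=\max_iu_i$, call a
direction $i$ {\it critical} if $u_i=u$, and let $M$ be the number of critical directions.
With $\bar p=\max(1,p/2)$, put
\begin{equation}\label{dxi}
d=\frac{p-u}2,\qquad
\xi=(M-1)\Big(\bar p-\frac uq\Big)_++\II(u=\pi)\Big(1-\frac uq\Big)_+ .
\end{equation}

\begin{theorem}\label{th:lower}
Under Assumptions A.1 and A.2, for all small $\varepsilon$,
\[
\inf_{f^*}\sup_{f\in\Bes(A)}\EE\|f^*-f\|_p^p\ \ge\
cA^p\Big[\frac{\varepsilon^{2\overline\alpha}}{A^2}\Big]^d,
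\]
where $f^*$ ranges over all estimators.
\end{theorem}

The upper bound rests on the following inequality.

\begin{lemma}\label{lem:interp}
Let $\bar J\ge1$, and let $h\in\Bes(1)$ involve only levels with $\max_ij_i\le\bar J$. If
$|\la h,\Psi_{jk}\ra|\le\delta\,2^{(j\cdot a-|j|)/2}$ for all $j,k$, then
$\|h\|_p^p\le C\delta^{2d}\bar J^{\,\xi}$, with $C$ independent of $h$, $\delta$ and $\bar J$.
\end{lemma}

\begin{theorem}\label{th:upper}
Under Assumptions A.1 and A.2, if $\gamma$ is large enough, then for all small $\varepsilon$,
\begin{equation}\label{upper}
\sup_{f\in\Bes(A)}\EE\|\widehat f-f\|_p^p\ \le\
CA^p\Big[\frac{\varepsilon^{2\overline\alpha}|\ln\varepsilon|}{A^2}\Big]^d|\ln\varepsilon|^{\xi}.
\end{equation}
\end{theorem}

The next result is needed only to show that the corrections to BL are unavoidable.

\begin{theorem}\label{th:sharp}
In the setting of Theorem~\ref{th:upper}, suppose either that $u=\pi<q$, or that $u\le\pi$
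and $p\ge2$. Then the two sides of \eqref{upper} are of the same order.
\end{theorem}

\begin{remark}\label{rem:compare}\rm
To compare with BL, put $\rho_i=s_i/a_i$ and $\kappa=\frac p2(\frac1\pi-\frac1p)$. Solving
$\ph_i(u_i)=0$ shows that $u_i-\pi$ has the sign of $\kappa-\rho_i$, and that $(p-u_i)/2$
equals
\[
d_i=\frac{ps_i}{2s_i+a_i}\quad\mbox{if }\rho_i\ge\kappa,\qquad
d_i'=\frac{p(s_i+1/p-1/\pi)}{2s_i-2/\pi+a_i}\quad\mbox{if }\rho_i\le\kappa .
\]
BL consider the range $\rho_2\ge\kappa$. There Theorem~\ref{th:lower} is exactly their lower
bound, and their upper bound is \eqref{upper} with $\xi$ replaced by the number $\xi_{\rm BL}$
in the table.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
zone & $d$ & $\xi$ & $\xi_{\rm BL}$\\ \hline
$\rho_1>\rho_2>\kappa$ & $d_2$ & $0$ & $0$\\
$\kappa<\rho_1<\rho_2$ & $d_1$ & $0$ & $0$\\
$\rho_1<\kappa\le\rho_2$ & $d_1'$ & $0$ & $\II(\rho_2=\kappa)$\\
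$\rho_1=\kappa<\rho_2$ & $d_1'$ & $(1-\pi/q)_+$ & $1$\\ \hline
$\rho_1=\rho_2>\kappa$ & $d_2$ & $(\bar p-u/q)_+$ & $1$\\
$\rho_1>\rho_2=\kappa$ & $d_2$ & $(1-\pi/q)_+$ & $0$\\
$\rho_1=\rho_2=\kappa$ & $d_2=d_1'$ & $(\bar p-\pi/q)_++(1-\pi/q)_+$ & $1$ and $2$\\ \hline
\end{tabular}
\end{center}
The last row falls under two of their cases, which give different exponents. In the first
four rows, $\xi\le\xi_{\rm BL}$. In the last three, $\xi>\xi_{\rm BL}$ is possible, but only if
$p>2$ or $u=\pi<q$, and then Theorem~\ref{th:sharp} applies. Thus {\it the bound of BL for
$\widehat f$ is true if and only if $\xi\le\xi_{\rm BL}$, and in that case it follows from
Theorem~\ref{th:upper}}. Their Theorem 2 also lists $p=\infty$, but neither side of the
inequality is defined for that value.
\end{remark}

\begin{remark}\label{rem:minimax}\rm
Theorem 2 of BL concerns the risk of $\widehat f$, although its left side is written with
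the symbol for the minimax risk. We do not determine the logarithmic factor of the minimax
risk in general. However, that weaker reading does not save the statement. If
$\pi=q=\infty$, $\rho_1=\rho_2$ and $p>4\rho_1+2$, then no estimator satisfies it (see
Section~\ref{sec:sharp}).
\end{remark}

\section{The $r$-dimensional case.}

Let $U=[0,1]^r$, $\overline\alpha=r^{-1}\sum_i\alpha_i$ and
$a=(2\nu+\alpha_1,\alpha_2,\dots,\alpha_r)$. Let $j,k,m,s,J$ have $r$ coordinates, and let
$\Psi_{jk}$ be a product of $r$ Meyer functions. All other definitions stay as they are.

\begin{theorem}\label{th:r}
Lemmas~\ref{lem:noise} and \ref{lem:interp} and Theorems~\ref{th:lower}--\ref{th:sharp} hold
for every $r\ge2$.
\end{theorem}

\begin{remark}\rm
Theorems 3 and 4 of BL assume $\rho_i\ge\kappa$ for $i\ge2$. They have the exponent $d$ of
\eqref{dxi}, and $\xi_{\rm BL}\ge M-1$. In that range $u>\pi$ forces $M=1$ and $\xi=0$, so
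$\xi>\xi_{\rm BL}$ again implies the hypothesis of Theorem~\ref{th:sharp}. The conclusion of
Remark~\ref{rem:compare} therefore holds in every dimension.
\end{remark}

\section{Proofs.}

We work with general $r$, so Theorem~\ref{th:r} needs no separate proof. After dividing $f$,
$Y$ and $\sigma$ by $A$, we may assume that $A=1$. For small $\varepsilon$ we still have
$\ln(1/\sigma)\asymp L$. We use three standard properties of the univariate periodized Meyer
basis (Meyer~(1992), Johnstone et al.~(2004)).
\begin{itemize}
\item[(W1)] $\tilde\psi_{jk}(m)=0$ unless $c_02^j\le\la m\ra\le C_02^j$.
\item[(W2)] $\sum_k|\psi_{jk}|\le C2^{j/2}$ and $\|\psi_{jk}\|_1\le C2^{-j/2}$.
\item[(W3)] For $1<p<\infty$, changing the signs of the coefficients of a function changes
its $L^p$-norm by at most a constant factor.
\end{itemize}
By (W2) and H\"older's inequality, for $1\le w\le\infty$,
\begin{equation}\label{level}
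\Big\|\sum_k\theta_k\Psi_{jk}\Big\|_w\le C2^{|j|(\frac12-\frac1w)}\|\theta\|_{\ell^w},\qquad
2^{|j|(\frac12-\frac1w)}\|(\la h,\Psi_{jk}\ra)_k\|_{\ell^w}\le C\|h\|_w .
\end{equation}
Write $h_j=\sum_k\la h,\Psi_{jk}\ra\Psi_{jk}$. The first inequality, used with the exponent
$\max(w,\pi)$, gives
\begin{equation}\label{besov}
\|h_j\|_w^w\le C A_j(h)^w\,2^{-wj\cdot s+|j|(w/\pi-1)_+},\qquad 0<w\le p .
\end{equation}

\noindent{\bf Proof of Lemma~\ref{lem:noise}.}
Extend functions on $U$ by zero, and let $\FF h(y)=\int h(z)e(-y\cdot z)dz$. We claim that if
the frequencies of a trigonometric polynomial $h$ satisfy
$c_02^{j_i}\le\la m_i\ra\le C_02^{j_i}$, and if $|\tau_i|<1$ for all $i$, then
\begin{equation}\label{band}
\int_{\RR^r}|\FF h(y)|^2\prod_i|y_i|^{\tau_i}\,dy\le C2^{j\cdot\tau}\|h\|_2^2 .
\end{equation}
The variables can be treated one at a time, so let $r=1$ and $N=2^j$. On the set
$c_0N/2\le|y|\le2C_0N$, use Plancherel's formula. Outside this set, the Cauchy--Schwarz
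inequality gives
\begin{equation}\label{envelope}
|\FF h(y)|^2\le\Big(\sum_m\frac{|\tilde h(m)|}{\la y-m\ra}\Big)^2
\le\frac{CN\|h\|_2^2}{(N+|y|)^2},
\end{equation}
and $\int N(N+|y|)^{-2}|y|^\tau dy=CN^\tau$. This proves \eqref{band}.

By the spectral representation of the covariance \eqref{cov} (Samorodnitsky and
Taqqu~(1994), Section 7.2, applied to each factor), we may write $\int h\,dB^\alpha=W(Th)$.
Here $W$ is white noise on $\RR^r$, and $T$ is the Fourier multiplier with symbol
$c\prod_i|y_i|^{(\alpha_i-1)/2}$. Thus $\tilde\beta_{jk}-\beta_{jk}=\sigma W(TV_{jk})$. Since
$\|V_{jk}\|_2\le C2^{j_1\nu}$, part (i) follows from \eqref{band} with $\tau_i=\alpha_i-1$.

Since $\|K\Psi_{jk}\|_2\le C2^{-j_1\nu}$, inequality \eqref{band} with $\tau_i=1-\alpha_i$
shows that $\Delta=T^{-1}K\Psi_{jk}$ satisfies $\|\Delta\|_2\le C\sigma/\sigma_j$. As
$\la K\Psi_{jk},h\ra=\la\Delta,Th\ra$, adding $b\Psi_{jk}$ to $f$ has the same effect on the
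data as shifting $W$ by $b\Delta/\sigma$. This shift moves one standard normal coordinate of
$W$ by $|b|\|\Delta\|_2/\sigma$ and leaves the orthogonal coordinates unchanged, which proves
(ii). $\Box$

\subsection{Proof of the lower bounds.}

{\bf Proof of Theorem~\ref{th:lower}.}
Fix a critical direction $i$. Let $j_i=n$, and let the other coordinates of $j$ equal $m_0$.
Let $\mathcal K$ consist of all positions $k$ at level $j$ if $u\le\pi$, and of a single
position if $u>\pi$. Put $b=2^{|j|/2}\sigma_j\asymp\sigma2^{na_i/2}$ and
$\mu=2^{-|j|}|\mathcal K|$, so that $\mu^{1-u/\pi}\asymp2^{n(u/\pi-1)_+}$.

The quantity $b\,2^{ns_i}\mu^{1/\pi}$ is $O(\sigma)$ at $n=m_0$ and grows geometrically with
$n$. Choose $n$ so that it is $\asymp1$. For a small constant $c_1$, all the functions
\[
f_\omega=c_1\sigma_j\sum_{k\in\mathcal K}\omega_k\Psi_{jk},\qquad\omega_k=\pm1,
\]
then lie in $\Bes(1)$. If $\omega$ and $\omega'$ differ only at $k$, the corresponding laws
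are within $1/2$ in total variation, by Lemma~\ref{lem:noise}(ii). Hence every statistic $X$
satisfies
\begin{equation}\label{twopoint}
\EE_\omega|X-c_1\sigma_j\omega_k|^p+\EE_{\omega'}|X-c_1\sigma_j\omega_k'|^p
\ge(c_1\sigma_j)^p\int\min(dP_{f_\omega},dP_{f_{\omega'}})\ge\tfrac12(c_1\sigma_j)^p .
\end{equation}
Take $X=\la f^*,\Psi_{jk}\ra$, average over $\omega$, sum over $k$, and apply the second
inequality in \eqref{level}. This gives
\[
\max_\omega\EE_\omega\|f^*-f_\omega\|_p^p\ge c\,b^p\mu
\asymp b^{p-u}2^{-nus_i}\mu^{1-u/\pi}\asymp\sigma^{p-u}2^{n\ph_i(u)}=\sigma^{2d}.\quad\Box
\]

\subsection{Proof of the upper bounds.}

{\bf Proof of Lemma~\ref{lem:interp}.}
Write $A_j=A_j(h)$. By \eqref{level}, $\|h_j\|_\infty\le b_j:=C\delta2^{j\cdot a/2}$. Together
with \eqref{besov}, this gives
\begin{equation}\label{key}
\|h_j\|_p^p\le b_j^{p-w}\|h_j\|_w^w\le C\delta^{p-w}A_j^w\,2^{j\cdot\ph(w)},\qquad0<w\le p .
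\end{equation}
Fix a critical direction and write $j=(n,\ell)$, where $n$ is the coordinate in that
direction. Then $j\cdot\ph(u)$ does not depend on $n$, and we denote it by $\ell\cdot\ph(u)$.
Put $H_\ell=\sum_nh_{(n,\ell)}$ and $D_\ell=\|(A_{(n,\ell)})_n\|_{\ell^q}$, so that
$\|D\|_{\ell^q}\le1$. We first show that
\begin{equation}\label{line}
\|H_\ell\|_p^p\le C\delta^{p-u}D_\ell^u\,2^{\ell\cdot\ph(u)}\,\bar J^{\,\II(u=\pi)(1-u/q)_+}.
\end{equation}
We may assume that $D_\ell>0$.

Let $u\ne\pi$. Then $\ph$ is affine on some interval $[u-\eta,u+\eta]\subset(0,p)$. Using
\eqref{key} with $w=u\pm\eta$, and $A_j\le D_\ell$, we get
\[
\|h_j\|_p^p\le C\delta^{p-u}D_\ell^u\,2^{\ell\cdot\ph(u)}\min(z_j,1/z_j)^\eta,\qquad
z_j=\delta^{-1}D_\ell\,2^{j\cdot\ph'(u)} .
\]
The sequence $z_j$ is geometric in $n$, with a fixed ratio less than one. Hence
$\sum_n\min(z_j,1/z_j)^{\eta/p}\le C$, and \eqref{line} follows from the triangle inequality.

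Let $u=\pi$. At a given point of $U$, define $S\ge0$ by $S^p=\sum_nb_j^{p-u}|h_j|^u$. Then
$|h_j|\le\min\{b_j,\,S(S/b_j)^{p/u-1}\}$. Sum the first bound over $b_j\le S$ and the second
over $b_j>S$. Both series are geometric, so
\begin{equation}\label{oru}
|H_\ell|^p\le CS^p=C\sum_nb_j^{p-u}|h_j|^u .
\end{equation}
Integrating, and using \eqref{key} with $w=u$ and
$\sum_nA_j^u\le C\bar J^{(1-u/q)_+}D_\ell^u$, we obtain \eqref{line} again.

It remains to sum over $\ell$. If $M=1$, all coordinates of $\ph(u)$ that appear in
\eqref{line} are negative, and the triangle inequality finishes the proof. In general, let
$v=\min(p,2)=p/\bar p$. Then
\begin{equation}\label{type}
\|h\|_p^v\le C\sum_\ell\|H_\ell\|_p^v .
\end{equation}
For $p=1$ this is trivial. For $p>1$, split a finite wavelet sum as $F=\sum_tF_t$ according
to the level $t$ in one variable. Property (W3) in that variable with random signs, followed
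by the inequalities of Khintchine and Minkowski, gives
\[
\|F\|_p^p\le C\,\EE\Big\|\sum_t\pm F_t\Big\|_p^p\le C\int_U\Big(\sum_t|F_t|^v\Big)^{p/v}
\le C\Big(\sum_t\|F_t\|_p^v\Big)^{p/v}.
\]
Applying this to each coordinate of $\ell$ in turn proves \eqref{type}.

Insert \eqref{line} into \eqref{type}. By H\"older's inequality, the sum of $D_\ell^{uv/p}$
over the $M-1$ critical coordinates of $\ell$ is at most $C\bar J^{(M-1)(1-uv/(pq))_+}$. The
sums over the other coordinates are convergent geometric series. Raising the result to the
power $\bar p$ gives the lemma. $\Box$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:upper}.}
Write $\widehat f-f=h-\sum_{j\not\le J}f_j$. The slopes of $\ph_i$ are at most $-a_i/2$ and
$\ph_i(u)\le0$, so $\ph_i(p)\le-da_i$. By \eqref{besov} with $w=p$,
\[
\sum_{j\not\le J}\|f_j\|_p\le C\sum_{j\not\le J}2^{-(d/p)\,j\cdot a}\le C\sigma^{2d/p}.
\]
To bound $h$, put $Z_{jk}=|\tilde\beta_{jk}-\beta_{jk}|/\lambda_j$ and
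$Z=\max_{j\le J,\,k}Z_{jk}$. Whether or not a coefficient is kept,
\begin{equation}\label{err}
|\la h,\Psi_{jk}\ra|\le(1+Z)\lambda_j .
\end{equation}
If $Z\le1/2$, we also have $|\la h,\Psi_{jk}\ra|\le|\beta_{jk}|$, because a coefficient can be
kept only if $|\beta_{jk}|>\lambda_j/2$. Hence $h\in\Bes(1)$. Lemma~\ref{lem:interp} with
$\delta=\frac32\gamma\sigma\sqrt L$ and $\bar J\asymp L$ gives
$\|h\|_p^p\le C(\sigma^2L)^dL^\xi$.

If $Z>1/2$, then \eqref{err} and \eqref{level} give
$\|h\|_\infty\le CZ\delta\,2^{J\cdot a/2}\le CZ\sigma^{-r}$. There are at most
$C\sigma^{-\sum_i2/a_i}$ coefficients with $j\le J$. By Lemma~\ref{lem:noise}(i) and the
Gaussian tail bound,
\begin{equation}\label{bad}
\EE\,Z^p\,\II(Z>\tfrac12)\le\sum_{j\le J,\,k}\EE\,Z_{jk}^p\,\II(Z_{jk}>\tfrac12)
\le C\sigma^{-\sum_i2/a_i}\exp(-c\gamma^2L),
\end{equation}
where $c$ does not depend on $\gamma$. For large $\gamma$, the event $Z>1/2$ therefore
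contributes $O(\sigma^p)$ to the risk. Since $2d<p$, this proves \eqref{upper}. $\Box$

\medskip
The proof of the main result is now complete. The last two subsections concern only the
comparison with the statement of BL.

\subsection{Sharpness of the logarithmic factor.}\label{sec:sharp}

{\bf Proof of Theorem~\ref{th:sharp}.}
Put $\delta=\sigma\sqrt L$ and $b_j=\delta2^{j\cdot a/2}$. If $|\beta_{jk}|\le\lambda_j/2$ for
all $j,k$, then $\widehat f=0$ on the event $Z\le1/2$, whose probability tends to one by
\eqref{bad}. It is therefore enough to find such an $f\in\Bes(1)$ with
$\|f\|_p^p\ge c\delta^{p-u}L^\xi$.

Let $\Lambda$ be a set of $N$ levels whose noncritical coordinates equal $m_0$, and put
$\mu_j=\delta^{p-u}N^{-u/q}b_j^{-p}$. As $u\le\pi$, every critical direction satisfies
$s_i+a_i/2=pa_i/(2u)$. Hence $b_j2^{j\cdot s}\asymp N^{-1/q}\mu_j^{-1/u}$ on $\Lambda$.

Fix a critical direction $i$. To each $j\in\Lambda$ we shall attach a slab
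$G_j=\{z\in U:z_i\in I_j\}$, where $I_j$ is a dyadic interval with $|I_j|\asymp\mu_j$ and
$|I_j|\ge2^{-j_i}$. Any two slabs will be equal or disjoint. Let $Q_{jk}$ be the dyadic
rectangle with index $(j,k)$, and set
\[
f=c_1\sum_{j\in\Lambda}b_j2^{-|j|/2}\sum_{k:\,Q_{jk}\subset G_j}\pm\Psi_{jk}.
\]
Then $A_j(f)\asymp c_1N^{-1/q}\mu_j^{1/\pi-1/u}$. So, if $u=\pi$ or if all $\mu_j\asymp1$, a
small $c_1$ ensures both $f\in\Bes(1)$ and $|\beta_{jk}|\le\lambda_j/2$.

The mean of $2^{-|j|/2}|\Psi_{jk}|$ over $Q_{jk}$ is at least $c$. Indeed, in one variable it
equals $\int_0^1|\sum_m\psi(t+m2^j)|dt$, where $\psi$ is the Meyer wavelet on $\RR$. By
analyticity, these integrals and their limit $\int_0^1|\psi|$ are positive. Suppose that a
slab $G$ is attached to $N_G$ levels. Their values $b_j$ are comparable, so by the
Cauchy--Schwarz inequality the mean of $(\sum\beta_{jk}^2\Psi_{jk}^2)^{1/2}$ over $G$ is at
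least $cN_G^{1/2}b_j$. Also $b_j^p|G|\asymp\delta^{p-u}N^{-u/q}$. By the inequalities of
Khintchine and Jensen, some choice of signs gives
\begin{equation}\label{slabs}
\|f\|_p^p\ge c\,\delta^{p-u}N^{-u/q}\sum_GN_G^{p/2}.
\end{equation}

We now choose $\Lambda$. Let $n=\lfloor\eta L\rfloor$ with $\eta>0$ small. Given
$N\in\{1,n^{M-1},n^M\}$, take a level $j^*$ with equal critical coordinates such that
$\mu_{j^*}\asymp1$. These coordinates are $\asymp L$, with constants independent of $\eta$.
We use levels $j=j^*+l$, where $l$ is supported on the critical directions, so that
$\mu_j\asymp2^{-p\,l\cdot a/2}$.

\underline{Case 1: $u=\pi<q$.} Let $l$ range over $\{n,\dots,2n-1\}^M$, so that $N=n^M$, and
let $|I_j|=2^{-\lceil p\,l\cdot a/2\rceil}$. These lengths exceed $2^{-j_i}$ if $\eta$ is
small, and their sum tends to zero. If $p\le2$, take the intervals pairwise disjoint. If
$p>2$, let intervals of equal length coincide, and take the others disjoint. There are then
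at most $Cn$ slabs, and we apply convexity. In both cases
$\sum_GN_G^{p/2}\ge cn^{1+(M-1)\bar p}$, and \eqref{slabs} gives the factor $L^\xi$.

\underline{Case 2: all other parameters.} Now $p\ge2$ and $\xi=(M-1)(p/2-u/q)_+$. Take all
$G_j=U$. If $\xi=0$, let $\Lambda=\{j^*\}$. Otherwise, let $M-1$ coordinates of $l$ range over
$\{1,\dots,n\}$, and choose the last one so that $|l\cdot a|\le\max_ia_i$. For small $\eta$
these are valid levels. Then $N=n^{M-1}$ and $\mu_j\asymp1$, and \eqref{slabs} gives the
factor $N^{p/2-u/q}\asymp L^\xi$. $\Box$

\medskip\noindent
{\bf Proof of the claim in Remark~\ref{rem:minimax}.}
Here $M=2$ and $u=p/(2\rho_1+1)>2$. Take the functions of Case 2, with all possible signs and
with $\sigma$ in place of $\delta$. They occupy $N\asymp L$ levels, on which
$2^{|j|/2}\sigma_j\asymp\sigma^{2d/p}$. By Parseval's identity and \eqref{twopoint} with
exponent $2$, every estimator has $\EE\|f^*-f\|_2^2\ge cL\sigma^{4d/p}$ for one of them. By
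Jensen's inequality, $\EE\|f^*-f\|_p^p\ge c\sigma^{2d}L^{p/2}$, and $p/2=d+u/2>d+1$. $\Box$

\subsection{The variants of the model in Remark~\ref{rem:model}.}\label{sec:variants}

Only Lemma~\ref{lem:noise} has to be checked.

\underline{The Riemann--Liouville sheet.} Here $\int h\,dB^\alpha=W(\II_{[0,\infty)^r}Th)$,
where $T$ is now a multiple of the right-sided fractional integral of orders
$(1-\alpha_i)/2$. Its symbol has the same modulus as before, up to a constant, so (i) holds.
For (ii), take $\Delta=(T^*)^{-1}K\Psi_{jk}$. This is a left-sided fractional derivative, so
it vanishes outside $[0,\infty)^r$, and the proof is unchanged.

\underline{Convolution along profiles.} Let $r=2$ and $Kf(t,x)=\int_0^1f(t',x)g(t-t',x)dt'$.
By the Riemann--Lebesgue lemma, the double Fourier coefficients of an integrable $g$ cannot
satisfy the bounds in A.1. We use instead the condition of Benhaddou, Pensky and
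Picard~(2013): the Fourier coefficients of $g(\cdot,x)$ satisfy
$|g_m(x)|\asymp\la m\ra^{-\nu}$. Define $V_{jk}$ by $K^*V_{jk}=\Psi_{jk}$. Both $V_{jk}$ and
$K\Psi_{jk}$ have the form
\[
\sum_m\la m\ra^{\pm\nu}\tilde\psi_{j_1k_1}(m)e(mt)v_m(x),\qquad |v_m|\le C|\psi_{j_2k_2}|.
\]
After applying \eqref{band} in $t$, we need $\int|\FF v_m|^2|y|^\tau dy\le CN^\tau$ with
$N=2^{j_2}$.

For $\tau\le0$, use $|\FF v_m|\le\|v_m\|_1\le CN^{-1/2}$ on $|y|\le N$ and Plancherel's formula
elsewhere. This proves (i), and hence Theorems~\ref{th:upper} and \ref{th:sharp}.

The case $\tau>0$ arises only in (ii), and only if $\alpha_2<1$. For it we assume in addition
that the functions $\la m\ra^\nu g_m$ have uniformly bounded variation. Since
$\|\psi_{j_2k_2}'\|_1\le CN^{1/2}$ by Bernstein's inequality, the variation of $v_m$ on $\RR$
is at most $CN^{1/2}$. Thus $|\FF v_m(y)|\le C\min(N^{-1/2},N^{1/2}/|y|)$, which is the
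envelope in \eqref{envelope}. This proves (ii), and hence Theorem~\ref{th:lower}. $\Box$

\end{document}
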